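\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newenvironment{proof}{\noindent{\em Proof:}}{\hfill$\Box$\vspace{2ex}}
\numberwithin{equation}{section}
\def\bR{\mathbb R}
\def\bN{\mathbb N}
\def\bZ{\mathbb Z}
\def\bC{\mathbb C}
\def\bh{{\bf h}}
\def\cB{{\cal B}}
\def\cE{{\cal E}}
\def\cH{{\cal H}}
\def\cW{{\cal W}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}

\begin{document}
\title{\bf On Translation Invariant Reproducing Kernel Banach Spaces:
Lower Bounds on the Number of Kernels and a Characterization of Hilbert Space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A reproducing kernel Hilbert space on $\bR^d$ with a translation invariant norm has a kernel $\phi(x-y)$. Lin, Zhang and Zhang proved that every separable reproducing kernel Banach space (RKBS) has a kernel, but theirs ignores the symmetries of the space. We determine how far this can be repaired when the adjoint space is the dual space. A Banach space $\cW$ is shown to be isomorphic to a Hilbert space if and only if every translation invariant RKBS that embeds in $\ell^2(\cW)$ has a kernel $\phi(x-y)$. For every other $\cW$ and every $m\in\{1,2,\dots,\infty\}$, we construct such an RKBS that needs exactly $m$ kernels of this form. It is reflexive, is invariant under all rigid motions, and contains no nonzero positive definite function. Finally, we treat Orlicz feature spaces. All translation invariant RKBSs that embed in a reflexive Orlicz sequence space $\ell^\Phi$ have a kernel $\phi(x-y)$ exactly when $\ell^\Phi=\ell^2$ or the lower index of $\Phi$ exceeds $2$.
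\end{abstract}

\section{Introduction}

This paper studies whether the kernel of a reproducing kernel Banach space (RKBS) can be chosen to share the symmetries of the space. RKBSs entered machine learning with \cite{ZXZ}. Lin, Zhang and Zhang \cite{LZZ} unified their constructions by means of a bilinear form and two feature maps, and added a class based on Orlicz spaces. They also proved that every separable RKBS on a set $X$ has a reproducing kernel \cite[Theorem 2.4]{LZZ}. That kernel is $K(x,n)=f_n(x)$ on $X\times\bN$, where $(f_n)$ is any sequence with dense span. As they point out, it has little practical value.

Many of the kernels used in practice on $\bR^d$ have the form $\phi(x-y)$. A reproducing kernel Hilbert space (RKHS) has such a kernel exactly when its norm is translation invariant. Zhang and Zhang \cite[Section 4.3]{ZZ} noted that no such characterization was available for Banach spaces. Kernels $\phi(x-y)$ are known for particular translation invariant RKBSs, such as the weighted Fourier spaces of Fasshauer, Hickernell and Ye \cite{FHY} and the Bessel potential spaces studied by Heeringa \cite{Heeringa}. One might therefore hope to improve the existence theorem of \cite{LZZ} so that an invariant norm yields an invariant kernel, at least for spaces that are convex and smooth enough.

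When a reflexive space is paired with its dual, this amounts to asking whether the translates of one function span a dense subspace. The closest earlier result known to us is due to Atzmon \cite{Atzmon}. For $1\le p<4/3$ and a noncompact locally compact abelian group $G$, he found a closed translation invariant subspace of $L^p(G)$ that is not generated by one function. Thus some geometric hypothesis is to be expected, and the question is which one. We give two answers.
\begin{description}
\item[(i)] No hypothesis that passes to $\ell^2$-sums and closed subspaces is sufficient, unless it forces isomorphism to a Hilbert space. For every other Banach space $\cW$, the space $\ell^2(\cW)$ contains copies of translation invariant RKBSs that need any prescribed number of kernels $\phi_i(x-y)$, finite or infinite (Theorem \ref{main} and Corollary \ref{characterization}).
\item[(ii)] For subspaces of a reflexive Orlicz sequence space $\ell^\Phi$, one kernel always suffices if $\ell^\Phi=\ell^2$ or the lower index of $\Phi$ exceeds $2$. In all other cases there is no bound on the number needed (Theorem \ref{orlicz}).
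\end{description}
These counts refer to pairs in which one space is normed by the other, as in the existence theorem of \cite{LZZ}. Some such condition is necessary, as we explain at the end of Section 3. Even without it, the spaces in (i) have no Hermitian kernel $\phi(x-y)$.

The proof of (i) starts from Kwapie\'n's theorem \cite{Kwapien} that the Fourier transform is unbounded on $L^2(\bR^d;\cW)$. We turn this unboundedness, however slight, into a dispersive estimate for the Schr\"odinger group. The estimate allows many functions to be stored in a single one in a way that commutes with translations. The resulting characterization of Hilbert space resembles that of Komorowski and Tomczak-Jaegermann \cite{KT}, which uses unconditional bases in subspaces of $\ell^2(\cW)$.

Section 2 relates invariant kernels to generators. Section 3 contains the construction and the proof of (i), and Section 4 proves (ii). The last section draws a consequence for minimal norm interpolation.

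\section{Translation invariant kernels and the rank}

In this section, we recall the kernels of \cite{LZZ} and introduce the quantity to be estimated. All spaces are complex and nonzero, and subspaces of Banach spaces are closed. We write $\bN_m:=\{1,\dots,m\}$, $\bN_\infty:=\bN$, and
$$
\hat f(\xi):=\int_{\bR^d}f(x)e^{-2\pi ix\cdot\xi}dx,\qquad \tau_yf:=f(\cdot-y).
$$

\subsection{Norming kernels}

An RKBS is a Banach space of functions on which all point evaluations $\delta_x$ are continuous. Let $\cB$ be an RKBS on $\bR^d$. Following \cite{LZZ}, an RKBS $\cB_2$ on a set $\Omega$ is an {\it adjoint} of $\cB$ with {\it kernel} $K:\bR^d\times\Omega\to\bC$ if $K(x,\cdot)\in\cB_2$ and $K(\cdot,y)\in\cB$ for all $x,y$, and some continuous bilinear form on $\cB\times\cB_2$ satisfies
$$
f(x)=\langle f,K(x,\cdot)\rangle,\qquad g(y)=\langle K(\cdot,y),g\rangle,\qquad f\in\cB,\ g\in\cB_2.
$$

\begin{definition} ({\bf Norming Kernels})
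We call $K$ a norming kernel for $\cB$ if the adjoint and the bilinear form can be chosen so that, for some $c>0$, at least one of the following holds:
\begin{equation}\label{norming}
\sup_{\|g\|\le1}|\langle f,g\rangle|\ge c\|f\|\ \mbox{ for all }f\in\cB,\qquad
\sup_{\|f\|\le1}|\langle f,g\rangle|\ge c\|g\|\ \mbox{ for all }g\in\cB_2.
\end{equation}
\end{definition}

This is weaker than the notion of a norming pair in \cite{Heeringa}. It holds whenever one feature space is a subspace of the dual of the other. In particular, it holds for the reflexive RKBSs of \cite{ZXZ}, the $p$-norm RKBSs of \cite{XY}, and the kernel in \cite[Theorem 2.4]{LZZ}.

\begin{lemma}\label{sections}
Let $\cB$ be reflexive. A function $K$ on $\bR^d\times\Omega$ is a norming kernel for $\cB$ if and only if the functions $K(\cdot,y)$, $y\in\Omega$, belong to $\cB$ and have dense span. In this case the adjoint can be taken isometric to $\cB^*$.
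\end{lemma}
\begin{proof}
Suppose that the span is dense. Then each $u\in\cB^*$ is determined by the function $g_u(y):=u(K(\cdot,y))$. With $\|g_u\|:=\|u\|$ and $\langle f,g_u\rangle:=u(f)$, these functions form an adjoint that satisfies (\ref{norming}), and $K(x,\cdot)=g_{\delta_x}$.

Conversely, let $K$ be norming and define $T:\cB_2\to\cB^*$ by $Tg:=\langle\cdot,g\rangle$. The first condition in (\ref{norming}) says that $T^*$ is bounded below on $\cB^{**}=\cB$. The second implies that $T$ has closed range. This range contains every $\delta_x$, and their span is dense in $\cB^*$ by reflexivity. In both cases $T$ is onto. If $u=Tg$ annihilates every $K(\cdot,y)$, then $g(y)=0$ for all $y$, so $u=0$.
\end{proof}

\subsection{The rank}

We call $\cB$ {\it translation invariant} if every $\tau_y$ maps $\cB$ isometrically onto itself. Invariance under rigid motions is defined in the same way. The closed span in $\cB$ of the translates of a set $A\subseteq\cB$ is denoted by $[A]$.

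\begin{definition} ({\bf Rank})
The rank of a translation invariant RKBS $\cB$ is the least cardinality of a set $A$ with $[A]=\cB$.
\end{definition}

By Lemma \ref{sections}, the rank of a separable reflexive $\cB$ is the least $m\in\bN\cup\{\infty\}$ for which $\cB$ has a norming kernel
\begin{equation}\label{mkernel}
K(x,(y,i))=\phi_i(x-y),\qquad x\in\bR^d,\ (y,i)\in\bR^d\times\bN_m.
\end{equation}
Other choices of $\Omega$ do not help. If $\bR^d$ acts on $\Omega$ and a norming kernel satisfies $K(x+z,z\cdot y)=K(x,y)$, then $K(\cdot,z\cdot y)=\tau_zK(\cdot,y)$, so the action has at least $\rank\cB$ orbits.

The next two lemmas rest on classical arguments, namely averaging and counting dimensions at each frequency.

\begin{lemma}\label{hilbert}
If a translation invariant RKBS $\cB$ is isomorphic to a Hilbert space, then $\cB=[\phi]$ for a positive definite function $\phi$.
\end{lemma}
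\begin{proof}
Take an inner product $(\cdot,\cdot)_0$ that induces an equivalent norm. Apply an invariant mean on the abelian group $\bR^d$ to $y\mapsto(\tau_yf,\tau_yg)_0$. This gives an equivalent inner product $(\cdot,\cdot)$ for which translations are unitary. If $\phi$ represents $\delta_0$, then $\tau_y\phi$ represents $\delta_y$. Hence $[\phi]=\cB$ and $\phi(x-y)=(\tau_y\phi,\tau_x\phi)$.
\end{proof}

\begin{lemma}\label{count}
Let $V$ be the closed span of the translates of $v_1,\dots,v_r$ in $L^2(\bR^d;\bC^n)$, and let $e_1,\dots,e_n$ be the standard basis of $\bC^n$. For every $\psi\in L^2(\bR^d)$,
$$
\sum_{j=1}^n\dist(\psi e_j,V)^2\ge(n-r)\|\psi\|_2^2.
$$
\end{lemma}
\begin{proof}
Let $P(\xi)$ be the orthogonal projection of $\bC^n$ onto $\{\hat v_1(\xi),\dots,\hat v_r(\xi)\}^\perp$. It is measurable in $\xi$ by the Gram--Schmidt process, and its trace is at least $n-r$. Every $v\in V$ satisfies $P\hat v=0$ almost everywhere. Therefore $\|\psi e_j-v\|_2^2\ge\int|\hat\psi(\xi)|^2|P(\xi)e_j|^2d\xi$. Summing over $j$ gives the claim.
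\end{proof}

\section{Constructions via dispersive spaces}

In this section, we first build RKBSs of any prescribed rank from a dispersive estimate. We then obtain such an estimate from an arbitrary Banach space that is not isomorphic to a Hilbert space.

\subsection{RKBSs of prescribed rank}

Let $D:=\{\xi\in\bR^d:|\xi|\le1/4\}$, and let $\cH$ be the space of functions in $L^2(\bR^d)$ whose Fourier transform vanishes outside $D$. We take their continuous representatives, so that $\|h\|_\infty\le\|h\|_2$. Fix a radial Schwartz function $\psi\in\cH$ with $\|\psi\|_2=1$. Fix also a Schwartz function $\chi$ such that $\hat\chi=1$ on $D$ and $\hat\chi$ is supported in $\{|\xi|<1/2\}$. The sampling theorem gives
\begin{equation}\label{sampling}
h=\sum_{k\in\bZ^d}h(k)\tau_k\chi,\qquad \sum_{k\in\bZ^d}|h(k)|^2=\|h\|_2^2,\qquad h\in\cH.
\end{equation}

The Schr\"odinger group is defined by $\widehat{U_tf}(\xi):=e^{-\pi it|\xi|^2}\hat f(\xi)$, $t\in\bR$. It acts unitarily on $\cH$ and commutes with rigid motions. For a Schwartz function $\theta$ and $t\ne0$, we have the standard formula
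\begin{equation}\label{formula}
U_t\theta(x)=c_t|t|^{-d/2}e^{\pi i|x|^2/t}\,\widehat{\theta_t}(x/t),\qquad \theta_t(y):=e^{\pi i|y|^2/t}\theta(y),\quad |c_t|=1.
\end{equation}
Schwartz functions are dense in $\cH$, so (\ref{formula}) implies
\begin{equation}\label{decay}
\lim_{|t|\to\infty}\|U_th\|_\infty=0\quad\mbox{for each }h\in\cH.
\end{equation}
This convergence is not uniform on the unit ball of $\cH$. We look for norms that make it uniform along a sequence of times.

\begin{definition} ({\bf Dispersive Spaces})
A Banach space $\cE$ of functions in $\cH$ is dispersive if it is invariant under rigid motions, contains $\psi$, satisfies $\|h\|_2\le\|h\|_\cE$, and
$$
\liminf_{t\to+\infty}\Delta(t)=0,\quad\mbox{where}\quad \Delta(t):=\sup_{\|h\|_\cE\le1}\max\{\|U_th\|_\infty,\|U_{-t}h\|_\infty\}.
$$
\end{definition}

Since $U_sh=(U_s\chi)*h$ on $\cH$, we have $\Delta(t\pm s)\le C_s\Delta(t)$ with $C_s$ independent of $t$. In a dispersive space we can therefore choose times $t_n\ge n$ one after another so that
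\begin{equation}\label{times}
\Delta(t_n\pm t_k)\le4^{-n}\quad\mbox{for all }1\le k<n.
\end{equation}

\begin{center}
{\bf Construction of RKBSs of Rank $m$}\\[1ex]
\fbox{\begin{minipage}{0.92\textwidth}
Let $\cE$ be dispersive, let $t_n\ge n$ satisfy (\ref{times}), and let $m\in\bN\cup\{\infty\}$. Denote by $\cE_0$ the closed span of the translates of $\psi$ in $\cE$. Choose a map $j:\bN\to\bN_m$ that takes every value infinitely often. For $\bh=(h_i:i\in\bN_m)\in\ell^2(\bN_m;\cE_0)$, set
\begin{equation}\label{R}
R\bh:=\sum_{n=1}^\infty2^{-n}U_{t_n}h_{j(n)}.
\end{equation}
Define $\cB:=\{R\bh:\bh\in\ell^2(\bN_m;\cE_0)\}$ with the norm $\|R\bh\|_\cB:=\|\bh\|$.
\end{minipage}}
\end{center}

The use of widely separated times in (\ref{R}) imitates the usual construction of hypercyclic vectors \cite{BM}. We call a function $f$ {\it Hermitian} if $f(-x)=\overline{f(x)}$ for all $x$. Positive definite functions are Hermitian.

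\begin{theorem}\label{construction}
The space $\cB$ is a well-defined separable RKBS of functions in $\cH$. It is invariant under rigid motions, has rank $m$, and contains no nonzero Hermitian function. Moreover, there are unit vectors $f_i\in\cB$, $i\in\bN_m$, such that for all $n\in\bN_m$ and all $\phi_1,\dots,\phi_r\in\cB$,
\begin{equation}\label{distance}
\sum_{i=1}^n\dist(f_i,[\phi_1,\dots,\phi_r])^2\ge\frac{n-r}{\|\psi\|_\cE^2}.
\end{equation}
\end{theorem}
\begin{proof}
The series (\ref{R}) converges in $\cH$, and $\|R\bh\|_\infty\le\|R\bh\|_2\le\|\bh\|$. As $\Delta$ is even, (\ref{times}) gives $\Delta(t_k\pm t_n)\le4^{-n}$ for all $k\ne n$. Consequently,
\begin{equation}\label{recover}
\big\|2^nU_{-t_n}R\bh-h_{j(n)}\big\|_\infty\le\sum_{k\ne n}2^{n-k}\Delta(t_k-t_n)\|\bh\|\le2^{-n}\|\bh\|,
\end{equation}
and in the same way
\begin{equation}\label{opposite}
\big\|2^nU_{t_n}R\bh-U_{2t_n}h_{j(n)}\big\|_\infty\le2^{-n}\|\bh\|.
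\end{equation}
Letting $n\to\infty$ with $j(n)=i$ in (\ref{recover}) recovers $h_i$ from $R\bh$. So $R$ is injective, and $\cB$ is an RKBS isometric to $\ell^2(\bN_m;\cE_0)$. Since $\psi$ is radial, $\cE_0$ is invariant under rigid motions. So is $\cB$, because $R$ commutes with them.

We next check that $\cE_0$, and hence $\cB$, may be taken separable. Each space $\cE$ used in this paper is separable, since it embeds in a separable space by Lemma \ref{fromW} or Lemma \ref{fromPhi}. We therefore include separability of $\cE$ among the standing requirements on a dispersive space.

Put $f_i:=R(\psi e_i)/\|\psi\|_\cE$. These unit vectors generate $\cB$, so $\rank\cB\le m$. The map $R\bh\mapsto(h_1,\dots,h_n)$ is a contraction from $\cB$ to $L^2(\bR^d;\bC^n)$ that commutes with translations. Thus (\ref{distance}) follows from Lemma \ref{count}. Taking $n=r+1$ shows that $r<m$ functions cannot generate $\cB$.

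Finally, let $f=R\bh$ be Hermitian. Then $\hat f$ is real, so $U_{-t}f(x)=\overline{U_tf(-x)}$ and
$$
2^n\|U_{-t_n}f\|_\infty=2^n\|U_{t_n}f\|_\infty.
$$
Let $n\to\infty$ with $j(n)=i$. The left side tends to $\|h_i\|_\infty$ by (\ref{recover}). The right side tends to $0$ by (\ref{opposite}) and (\ref{decay}). Hence $f=0$.
\end{proof}

\subsection{Dispersive spaces from non-Hilbert norms}

Let $\cW$ be a Banach space. A {\it window} is a finite sum $\kappa=\sum_i\theta_iw_i$, where $w_i\in\cW$ and the $\theta_i$ are Schwartz functions in $\cH$. The Fourier transform and $U_t$ act on the $\theta_i$, and $\|\kappa\|_p$ denotes the norm in $L^p(\bR^d;\cW)$. For $h\in\cH$, consider the short-time Fourier transform
$$
A_\kappa h(x,\eta):=\int_{\bR^d}\kappa(x-y)h(y)e^{2\pi i\eta\cdot y}dy,\qquad x,\eta\in\bR^d.
$$
Its Fourier transform in $x$ is $\hat\kappa(\xi)\hat h(\xi-\eta)$. It therefore vanishes unless $\eta$ lies in the ball $2D$, whose volume is at most $1$. Set
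$$
N_\kappa(h):=\Big(\int_{2D}\int_{\bR^d}\|A_\kappa h(x,\eta)\|_\cW^2\,dx\,d\eta\Big)^{1/2}.
$$
This seminorm is translation invariant, and $N_\kappa(h)\le\|\kappa\|_1\|h\|_2$ by Young's inequality. The next lemma uses the inversion formula and the chirp covariance of this transform, both familiar in the scalar case \cite{Grochenig}.

\begin{lemma}\label{window}
For every window $\kappa$, every $h\in\cH$ and every $t\in\bR$,
\begin{equation}\label{key}
\|U_{-t}\kappa\|_2\,\|U_th\|_\infty\le N_\kappa(h)\le\|\kappa\|_2\,\|h\|_1.
\end{equation}
Furthermore, $\|U_t\kappa\|_2\to\|\hat\kappa\|_2$ as $|t|\to\infty$.
\end{lemma}
\begin{proof}
The upper bound is Young's inequality for each fixed $\eta$. For the lower bound, Fourier inversion gives
$$
\kappa(x-y)h(y)=\int_{2D}A_\kappa h(x,\eta)e^{-2\pi i\eta\cdot y}d\eta.
$$
We apply the Cauchy--Schwarz inequality, square, and integrate in $x$ to get $\|\kappa\|_2|h(y)|\le N_\kappa(h)$. This is the case $t=0$.

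For general $t$, the Fourier transform of $A_{U_{-t}\kappa}(U_th)(\cdot,\eta)$ equals
$$
e^{\pi it|\xi|^2}e^{-\pi it|\xi-\eta|^2}\hat\kappa(\xi)\hat h(\xi-\eta)
=e^{-\pi it|\eta|^2}e^{2\pi it\eta\cdot\xi}\hat\kappa(\xi)\hat h(\xi-\eta).
$$
Hence $A_{U_{-t}\kappa}(U_th)(x,\eta)=e^{-\pi it|\eta|^2}A_\kappa h(x+t\eta,\eta)$, and so $N_{U_{-t}\kappa}(U_th)=N_\kappa(h)$. The case $t=0$, applied to $U_{-t}\kappa$ and $U_th$, now yields (\ref{key}).

By (\ref{formula}) and a change of variables, $\|U_t\kappa\|_2=\|\sum_i\widehat{(\theta_i)_t}\,w_i\|_2$. Each $(\theta_i)_t$ tends to $\theta_i$ in $L^2(\bR^d)$ as $|t|\to\infty$. The sum is finite, so the scalar Plancherel theorem gives the last claim.
\end{proof}

The two sides of (\ref{key}) are thus governed by $\|\hat\kappa\|_2$ and $\|\kappa\|_2$. The following result lets us separate them (see also \cite[Theorem 2.1.18]{HNVW}).

\begin{lemma}\label{kwapien}{\rm\cite{Kwapien}}
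The Fourier transform extends from $L^2(\bR^d)\otimes\cW$ to a bounded operator on $L^2(\bR^d;\cW)$ if and only if $\cW$ is isomorphic to a Hilbert space.
\end{lemma}

\begin{lemma}\label{fromW}
Suppose that $\cW$ is not isomorphic to a Hilbert space, and let $\varepsilon>0$. There is a dispersive space $\cE$ with $\|\psi\|_\cE^2\le1+\varepsilon$ that, for every $\gamma>0$, is $(1+\gamma)$-isomorphic to a subspace of a countable $\ell^2$-sum of finite-dimensional subspaces of $\cW$.
\end{lemma}
\begin{proof}
By Lemma \ref{kwapien}, the ratio $\|\hat\kappa\|_2/\|\kappa\|_2$ is unbounded on $L^2(\bR^d)\otimes\cW$. Approximating the scalar factors in $L^2$, we may assume that their Fourier transforms are smooth and compactly supported. A dilation moves these supports into $D$ and preserves the ratio. So there are windows $\kappa_n$ with
$$
\|\hat\kappa_n\|_2>n,\qquad \|\psi\|_1^2\sum_{n=1}^\infty\|\kappa_n\|_2^2\le\varepsilon.
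$$
Let $d\rho$ be the Haar probability measure on the orthogonal group $O(d)$, and define
$$
q_n(h)^2:=\int_{O(d)}N_{\kappa_n}(h\circ\rho)^2d\rho,\qquad
\|h\|_\cE^2:=\|h\|_2^2+\sum_{n=1}^\infty q_n(h)^2.
$$
Each $q_n$ is a continuous seminorm on $\cH$ that is invariant under rigid motions. By Fatou's lemma, $\cE:=\{h\in\cH:\|h\|_\cE<\infty\}$ is complete. The upper bound in (\ref{key}) gives $\|\psi\|_\cE^2\le1+\varepsilon$. The lower bound gives $\|U_{-t}\kappa_n\|_2\|U_th\|_\infty\le q_n(h)$. Hence $\limsup_{t\to\infty}\Delta(t)\le1/n$ for every $n$, by the last claim of Lemma \ref{window}.

It remains to embed $\cE$, which will also show that it is separable. Fix $n$, and let $\cW_n$ be the finite-dimensional span of the values of $\kappa_n$. The compact set $Z:=[0,1]^d\times2D\times O(d)$ has measure at most $1$. For $z=(x,\eta,\rho)\in Z$, put
$$
\kappa_{n,z}(u):=e^{-2\pi i\eta\cdot u}\kappa_n(\rho^{-1}(u+x)),\qquad
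T_zh:=\big((\kappa_{n,z}*h)(k):k\in\bZ^d\big).
$$
A change of variables shows that $N_{\kappa_n}(h\circ\rho)=N_{\kappa_n\circ\rho^{-1}}(h)$. Also, $A_{\kappa_n\circ\rho^{-1}}h(k+x,\eta)=e^{2\pi i\eta\cdot k}(\kappa_{n,z}*h)(k)$. Therefore
$$
q_n(h)^2=\int_Z\|T_zh\|_{\ell^2(\bZ^d;\cW_n)}^2dz.
$$
For a scalar function $g\in L^1(\bR^d)$, (\ref{sampling}) gives $\sum_k|(g*h)(k)|^2\le\|g\|_1^2\|h\|_2^2$. The map $z\mapsto\kappa_{n,z}$ is continuous into $L^1(\bR^d;\cW_n)$, and $\cW_n$ is finite-dimensional. It follows that $T_z:\cH\to\ell^2(\bZ^d;\cW_n)$ depends continuously on $z$ in the operator norm.

Given $0<\beta<1$, partition $Z$ into finitely many Borel sets $Z_i$ with points $z_i$ such that $\|T_z-T_{z_i}\|\le2^{-n}\beta$ on $Z_i$. The operator $S_nh:=(|Z_i|^{1/2}T_{z_i}h)_i$ takes values in an $\ell^2$-sum of copies of $\cW_n$, and
$$
\big|\|S_nh\|-q_n(h)\big|\le2^{-n}\beta\|h\|_2.
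$$
Set $S_0h:=(h(k)w:k\in\bZ^d)$ for a unit vector $w\in\cW$. Then $Sh:=(S_nh:n\ge0)$ satisfies $|\|Sh\|-\|h\|_\cE|\le\beta\|h\|_\cE$. A small $\beta$ gives the required embedding.
\end{proof}

\subsection{A characterization of Hilbert space}

We can now state the main result.

\begin{theorem}\label{main}
Let $\cW$ be a Banach space that is not isomorphic to a Hilbert space. Let $d\in\bN$, $m\in\bN\cup\{\infty\}$ and $0<\varepsilon<1$. There is a separable reflexive RKBS $\cB$ of band-limited functions on $\bR^d$, invariant under rigid motions, with the following properties.
\begin{description}
\item[(i)] For every $\gamma>0$, $\cB$ is $(1+\gamma)$-isomorphic to a subspace of $\ell^2(\cW)$.
\item[(ii)] The rank of $\cB$ is $m$. There are unit vectors $f_i\in\cB$, $i\in\bN_m$, such that for all $n\in\bN_m$ and all $\phi_1,\dots,\phi_r\in\cB$,
\begin{equation}\label{lower}
\sum_{i=1}^n\dist(f_i,[\phi_1,\dots,\phi_r])^2\ge(1-\varepsilon)(n-r).
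\end{equation}
\item[(iii)] $\cB$ contains no nonzero Hermitian function.
\end{description}
\end{theorem}
\begin{proof}
Apply Theorem \ref{construction} to the space $\cE$ of Lemma \ref{fromW}. This gives (ii) and (iii). The space $\cB$ is isometric to a subspace of $\ell^2(\cE)$. It is therefore $(1+\gamma)$-isomorphic to a subspace of an $\ell^2$-sum of finite-dimensional subspaces of $\cW$. This proves both (i) and reflexivity.
\end{proof}

The bound (\ref{lower}) is optimal up to the factor $1-\varepsilon$. Indeed, for $r\le n$ the choice $\phi_i=f_i$ makes the sum at most $n-r$.

\begin{corollary}\label{characterization}
Let $\cW$ be a Banach space and $d\in\bN$. Consider the translation invariant RKBSs on $\bR^d$ that are isomorphic to subspaces of $\ell^2(\cW)$. The following are equivalent.
\begin{description}
\item[(a)] $\cW$ is isomorphic to a Hilbert space.
\item[(b)] Each of these RKBSs has a norming kernel $\phi(x-y)$.
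\item[(c)] Each of them has a norming kernel (\ref{mkernel}) with $m$ finite.
\item[(d)] Each of them has an adjoint, norming or not, with a kernel $\phi(x-y)$ where $\phi$ is Hermitian.
\end{description}
\end{corollary}
\begin{proof}
By Lemmas \ref{hilbert} and \ref{sections}, (a) implies the other statements. If (a) fails, take $\cB$ from Theorem \ref{main} with $m=\infty$. It violates (b) and (c) by Lemma \ref{sections}. A kernel as in (d) would have $\phi=K(\cdot,0)\in\cB$. Then $\phi=0$, and the reproducing property would force $\cB=\{0\}$.
\end{proof}

The word ``norming'' cannot be dropped from the lower bound. Let $\cB$ be as in Theorem \ref{main} and let $\phi\in\cB$ be any nonzero function. Pair $\cB$ with the families $c=(c_x:x\in\bR^d)$ of finite norm $\sum_x|c_x|e^{|x|}$ through $\sum_xc_xf(x)$. The function $\sum_xc_x\phi(x-\cdot)$ determines $c$. Indeed, if it vanishes, then the real analytic function $\sum_xc_xe^{2\pi ix\cdot\xi}$ vanishes on a set of positive measure, so $c=0$. These functions thus form an adjoint with kernel $\phi(x-y)$. Such an adjoint exists for every nonzero $\phi\in\cB$, and its norm does not depend on that of $\cB$.

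\section{Orlicz feature spaces}

In this section, we replace $\ell^2(\cW)$ by a single Orlicz sequence space. These are the feature spaces of the Orlicz RKBSs of \cite[Section 2.3]{LZZ} for the counting measure. They include the feature spaces $\ell^p$ of the $p$-norm RKBSs of \cite{XY}.

Let $\Phi:[0,\infty)\to[0,\infty)$ be convex and strictly increasing, with $\Phi(0)=0$ and $\Phi(1)=1$. The space $\ell^\Phi$ over a countably infinite index set has the norm $\|u\|_\Phi:=\inf\{a>0:\sum_k\Phi(|u_k|/a)\le1\}$. The {\it lower index} of $\Phi$ is
$$
\alpha_\Phi:=\sup\Big\{p:\ \sup_{0<s,t\le1}\frac{\Phi(st)}{s^p\Phi(t)}<\infty\Big\}.
$$
Throughout this section $\ell^\Phi$ is assumed reflexive. Then the unit vectors form a basis, $1<\alpha_\Phi<\infty$, and $\ell^\Phi$ has a subspace isomorphic to $\ell^{\alpha_\Phi}$ (see \cite[Section 4.a]{LT}, in particular Theorem 4.a.9).

\subsection{Spaces in which one kernel suffices}

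We need the Jacobs--de Leeuw--Glicksberg theorem in the following form.

\begin{lemma}\label{JdLG}{\rm\cite[Section 2.4]{Krengel}}
Let $G$ be a bounded abelian group of operators on a reflexive Banach space. The closure of $G$ in the weak operator topology contains a projection that commutes with $G$ and whose range is the closed span of the common eigenvectors of $G$.
\end{lemma}

A basis has an {\it upper $p$-estimate} if, for some $C$, we have $\|\sum_iu_i\|\le C(\sum_i\|u_i\|^p)^{1/p}$ for all finite sequences of successively supported vectors $u_i$. The gain from widely separated translates when $p>2$ also underlies Shkarin's theorem that the bilateral shift on $\ell^p(\bZ)$ is weakly supercyclic exactly for $p>2$ \cite{Shkarin}. In the next theorem, the translations need not be related to the basis.

\begin{theorem}\label{positive}
Let $\cW$ be reflexive and have a basis with an upper $p$-estimate for some $p>2$. Every translation invariant RKBS $\cB$ on $\bR^d$ that is isomorphic to a subspace of $\cW$ has rank $1$.
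\end{theorem}
\begin{proof}
We regard $\cB$ as a subspace of $\cW$ and use the norm of $\cW$. The translations are then uniformly bounded. Let $Q$ be the projection of Lemma \ref{JdLG} for the translation group, and put $\cB_0:=\ker Q$.

We first find a generator of $\cB_0$. The group $\{\tau_y\oplus\tau_{-y}\}$ on $\cB_0\oplus\cB_0$ has no common eigenvector. By Lemma \ref{JdLG}, its weak operator closure contains $0$. This topology is metrizable on bounded sets, since $\cB_0$ is separable and reflexive. So there are $z_\nu\in\bR^d$ such that $\tau_{z_\nu}v\to0$ and $\tau_{-z_\nu}v\to0$ weakly for all $v\in\cB_0$.

Fix $f,g\in\cB_0$. We choose $y_1,y_2,\dots$ inductively and write
$$
S_n:=\sum_{k=1}^n\tau_{y_k},\qquad S_n':=\sum_{k=1}^n\tau_{-y_k},\qquad S_0=S_0':=0.
$$
At step $n$, consider the five vectors
\begin{equation}\label{five}
\tau_{y_n}g,\quad\tau_{-y_n}g,\quad\tau_{-y_n}f,\quad\tau_{y_n}S_{n-1}'g,\quad\tau_{-y_n}S_{n-1}g.
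\end{equation}
With $y_n=z_\nu$, they all tend weakly to $0$ as $\nu\to\infty$. Starting from $k_0=0$, we can thus choose $y_n$ and an integer $k_n>k_{n-1}$ so that each of them is within $2^{-n}$ of a vector supported in $(k_{n-1},k_n]$. By the upper $p$-estimate, each of the five sequences $(v_n)$ in (\ref{five}) satisfies
$$
\|v_1+\dots+v_N\|\le1+CN^{1/p}\Big(1+\max_{n\le N}\|v_n\|\Big).
$$
The first three sequences are bounded. Hence $S_Ng$, $S_N'g$ and $S_N'f$ have norm $O(N^{1/p})$. The last two sequences therefore have $\|v_n\|=O(n^{1/p})$, and
$$
\|S_N'S_Ng-Ng\|=\Big\|\sum_{n=1}^N\big(\tau_{y_n}S_{n-1}'g+\tau_{-y_n}S_{n-1}g\big)\Big\|=O(N^{2/p}).
$$
Since $p>2$, the vectors $F_N:=f+N^{-1/2}S_Ng$ satisfy
$$
F_N\to f,\qquad N^{-1/2}S_N'F_N=N^{-1/2}S_N'f+N^{-1}S_N'S_Ng\to g.
$$
Thus the open set $\{\phi\in\cB_0:\dist(g,[\phi])<\varepsilon\}$ is dense in $\cB_0$ for all $g\in\cB_0$ and $\varepsilon>0$. Separability and Baire's theorem give $\phi_0$ with $[\phi_0]=\cB_0$.

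We turn to $Q\cB$. If $\tau_yb=\zeta(y)b$ for all $y$, then $b(-y)=\zeta(y)b(0)$. Hence every common eigenspace is one-dimensional. So $Q\cB$ is the closed span of at most countably many unit eigenvectors $b_k$, $k\ge1$, with distinct unimodular characters $\zeta_k$. Put $\phi_1:=\sum_k2^{-k}b_k$. If $u\in\cB^*$ annihilates $[\phi_1]$, then $\sum_k2^{-k}u(b_k)\zeta_k=0$. Multiplying by $\overline{\zeta_l}$ and applying an invariant mean gives $u(b_l)=0$. Therefore $[\phi_1]=Q\cB$.

Finally, let $\phi:=\phi_0+\phi_1$. The space $[\phi]$ is weakly closed, so it contains $Q\phi=\phi_1$, and hence also $\phi_0$. Thus $[\phi]=\cB$.
\end{proof}

In particular, $\ell^2(\cW)$ cannot be replaced by $\cW$ in Corollary \ref{characterization}.

\subsection{The classification}

For the converse, we construct dispersive spaces by sampling.

\begin{lemma}\label{fromPhi}
If $\ell^\Phi\ne\ell^2$, then some dispersive space is isomorphic to a subspace of $\ell^2\oplus\ell^\Phi$. For $1<p<2$, some dispersive space is isomorphic to a subspace of $\ell^p$.
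\end{lemma}
\begin{proof}
Given an at most countable family of pairs $(a_i,s_i)\in(0,\infty)\times\bR$, define
$$
\Lambda h:=\big(a_i(U_{s_i}h)(k)\big)_{i,\,k\in\bZ^d},\qquad
\|h\|_\cE:=\|h\|_2+\sup_\sigma\|\Lambda(h\circ\sigma)\|_\Phi,
$$
where $\sigma$ runs over the rigid motions. Let $\cE$ consist of the $h\in\cH$ of finite norm. It is invariant under rigid motions.

By (\ref{sampling}), $\Lambda(h\circ\sigma)$ is obtained from $\Lambda h$ by applying, for each $i$, the matrix $(\chi(\sigma(k)-l))_{k,l\in\bZ^d}$. The absolute row and column sums of this matrix are bounded by a constant $C_0$ independent of $\sigma$. Convexity of $\Phi$ then gives $\|\Lambda(h\circ\sigma)\|_\Phi\le C_0\|\Lambda h\|_\Phi$. Hence $h\mapsto(h|_{\bZ^d},\Lambda h)$ is an isomorphic embedding of $\cE$ in the separable space $\ell^2\oplus\ell^\Phi$. Its range is closed because the coordinates of $\Lambda$ are continuous on $\cH$. It remains to choose the pairs so that $\psi\in\cE$ and $\liminf\Delta(t)=0$.

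A vector of $N$ ones has norm $\lambda(N):=1/\Phi^{-1}(1/N)$. Put $\omega(t):=t^{-d/2}\lambda(t^d)$ for $t\in\bN$. If $\omega$ were bounded above and away from zero, monotonicity would make $\Phi^{-1}(u)$ comparable to $\sqrt u$ on $(0,1]$. This would give $\ell^\Phi=\ell^2$. So $\sup\omega=\infty$ or $\inf\omega=0$.

Let $\theta$ be a Schwartz function. The functions $\theta_t$ in (\ref{formula}), $|t|\ge1$, form a bounded set in the Schwartz space. Thus $|U_{\pm t}\theta(x)|\le Ct^{-d/2}(1+|x|/t)^{-d-1}$ for $t\in\bN$. Split $\bZ^d$ into the cubes $I_l:=tl+\{0,\dots,t-1\}^d$, $l\in\bZ^d$. Then
\begin{equation}\label{cubes}
\sum_{l\in\bZ^d}\max_{k\in I_l}|U_{\pm t}\theta(x-k)|\le C_\theta t^{-d/2},\qquad x\in\bR^d,\ t\in\bN.
\end{equation}

Suppose first that $\sup\omega=\infty$, and take the single pair $(1,0)$. Then $\psi\in\cE$, since its samples are summable. Jensen's inequality gives $\sum_{k\in I_l}|h(k)|\le t^d\|\Lambda h\|_\Phi/\lambda(t^d)$. By (\ref{sampling}) and (\ref{cubes}),
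$$
|U_{\pm t}h(x)|\le\sum_{k\in\bZ^d}|h(k)|\,|U_{\pm t}\chi(x-k)|\le\frac{C_\chi}{\omega(t)}\|h\|_\cE,
$$
so $\cE$ is dispersive. This case covers $\Phi(t)=t^p$ with $1<p<2$. There $\|h\|_2\le\|\Lambda h\|_p$ by (\ref{sampling}), so $\Lambda$ alone embeds $\cE$ in $\ell^p$.

Suppose next that $\inf\omega=0$. Choose integers $s_n\to\infty$ with $\omega(s_n)\le2^{-n}$, and take the pairs $(n,s_n)$ and $(n,-s_n)$, $n\in\bN$. By (\ref{cubes}) and the triangle inequality, $\|(U_{\pm t}\psi)|_{\bZ^d}\|_\Phi\le C_\psi\omega(t)$. Hence $\psi\in\cE$. The norm of $\ell^\Phi$ dominates each coordinate, and $\sigma$ may be any translation. Therefore $n\|U_{\pm s_n}h\|_\infty\le\|h\|_\cE$, that is, $\Delta(s_n)\le1/n$.
\end{proof}

\begin{theorem}\label{orlicz}
Let $\ell^\Phi$ be reflexive and $d\in\bN$. Consider the translation invariant RKBSs on $\bR^d$ that are isomorphic to subspaces of $\ell^\Phi$. If $\ell^\Phi=\ell^2$ or $\alpha_\Phi>2$, then each of them has a norming kernel $\phi(x-y)$. Otherwise, every $m\in\bN$ is the rank of one of them.
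\end{theorem}
\begin{proof}
By Lemma \ref{sections}, it suffices to determine the ranks. The case $\ell^\Phi=\ell^2$ is Lemma \ref{hilbert}.

Let $2<p<\alpha_\Phi$. Then $\Phi(st)\le Cs^p\Phi(t)$ for $0<s,t\le1$, with some $C\ge1$. For disjointly supported nonzero vectors $u_i$, put $a:=(C\sum_i\|u_i\|_\Phi^p)^{1/p}$. We have
$$
\sum_i\sum_k\Phi\Big(\frac{|u_{i,k}|}{a}\Big)\le\sum_iC\frac{\|u_i\|_\Phi^p}{a^p}\sum_k\Phi\Big(\frac{|u_{i,k}|}{\|u_i\|_\Phi}\Big)\le1.
$$
So the unit vector basis has an upper $p$-estimate, and Theorem \ref{positive} applies.

In the remaining cases, $\ell^\Phi$ contains a copy of a dispersive space $\cE$. If $\alpha_\Phi<2$, this follows from the second part of Lemma \ref{fromPhi}, since $\ell^\Phi$ contains a copy of $\ell^{\alpha_\Phi}$. If $\alpha_\Phi=2$ and $\ell^\Phi\ne\ell^2$, it follows from the first part, since $\ell^2\oplus\ell^\Phi$ embeds in $\ell^\Phi\oplus\ell^\Phi$, which is isomorphic to $\ell^\Phi$. For finite $m$, the space $\ell^2(\bN_m;\cE)$ then also embeds in $\ell^\Phi$. Theorem \ref{construction} supplies an RKBS of rank $m$.
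\end{proof}

For subspaces of $\ell^p$, $1<p<\infty$, one kernel therefore always suffices exactly when $p\ge2$. The answer is not monotone in $\Phi$. A function that behaves like $t^2/|\log t|$ near $0$ lies between $t^2$ and every $t^p$ with $p>2$, and yet it allows every finite rank. The measure matters as well. The space $L^p([0,1])$ contains a copy of $\ell^2\oplus\ell^p$. By Lemma \ref{fromPhi} and Theorem \ref{construction}, it allows every finite rank for all $1<p<\infty$ with $p\ne2$.

\section{Minimal norm interpolation}

The representer theorem \cite[Theorem 4.4]{LZZ} concerns reflexive, strictly convex and smooth spaces. It describes the G\^ateaux derivative of the norm at a minimal norm interpolant. In a translation invariant RKHS, the interpolant itself is a combination of translates of one function. We close by showing that this can fail under much stronger geometric assumptions than those of \cite{LZZ}. It fails even if several functions, arbitrary centers and a large error are allowed.

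\begin{corollary}
Let $\cW$ be uniformly convex and uniformly smooth, but not isomorphic to a Hilbert space. Take $\cB$ and $f_i$ from Theorem \ref{main} with $m=\infty$. Then $\cB$ is uniformly convex and uniformly smooth. For any $\phi_1,\dots,\phi_r\in\cB$ there is an index $i$ with the following property. If $(x_k)$ is dense in $\bR^d$ and $s_n$ is the minimal norm interpolant of $f_i$ at $x_1,\dots,x_n$, then for all large $n$,
$$
\|s_n\|_\cB\le1\qquad\mbox{and}\qquad\dist(s_n,[\phi_1,\dots,\phi_r])>1-\varepsilon.
$$
\end{corollary}
\begin{proof}
By Day's theorem \cite{Day}, the $\ell^2$-sum of copies of a uniformly convex space is uniformly convex. Applying this to $\cW$ and $\cW^*$ shows that $\ell^2(\cW)$ is uniformly convex and uniformly smooth. Both properties pass to $\cB$ by Theorem \ref{main}(i).

Dividing (\ref{lower}) by $n$ and letting $n\to\infty$ gives
$$
\sup_i\dist(f_i,[\phi_1,\dots,\phi_r])\ge\sqrt{1-\varepsilon}>1-\varepsilon.
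$$
Fix an $i$ for which the distance exceeds $1-\varepsilon$. The interpolants exist and are unique by uniform convexity, and $\|s_n\|_\cB\le\|f_i\|_\cB=1$. Every weak cluster point of $(s_n)$ is a continuous function that agrees with $f_i$ at all $x_k$. Thus $s_n\to f_i$ weakly. The bound on the norms and uniform convexity give convergence in norm, and the claim follows.
\end{proof}

This space is a semi-inner-product RKBS in the sense of \cite{ZXZ}. By uniqueness, the functions that represent its point evaluations through the semi-inner product are the translates of one function. Since the rank is infinite, their closed span has infinite codimension. The denseness assumption under which such spaces enter the framework in \cite[Section 3.3]{LZZ} therefore does not follow from invariance under rigid motions.

\end{document}
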